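# On Necessary and Sufficient Conditions for the Reliability of Clustering Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stability-based model selection clusters independent subsamples and prefers the model whose clusterings agree best. Shamir and Tishby showed that the resulting estimates stay reliable on arbitrarily large samples if the fitted parameters obey a central limit theorem. They asked how far this requirement is from being necessary.

We identify the exact condition. In a framework that contains theirs, the estimator is reliable if and only if a modulus measuring the flatness of the population objective is doubling. Otherwise, for every fixed number of repetitions, there are arbitrarily large sample sizes at which chance decides even the order of magnitude of the estimate. For Bregman clustering and kernel $k$-means, including universal kernels, the criterion applies to every compactly supported distribution with a unique optimum. We show that breakdown never occurs for subanalytic densities, but does occur for some infinitely differentiable ones. Finally, order $\sqrt m$ repetitions on subsamples of size $m$ are necessary and sufficient to prevent it for all such distributions.

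## 1 Introduction

A common way to choose the number of clusters is to cluster several random subsamples and measure how much the results disagree (see the survey [19]). The method faces a basic difficulty, analyzed in [3]. If the population objective has a unique optimum, the disagreement tends to zero whichever model is used. On large samples, a comparison between models might therefore reflect nothing but noise.

Shamir and Tishby addressed this by rescaling the estimates, first for $k$-means [15] and then in general [16]. Their estimator averages the disagreement over $q$ pairs of subsamples of size $m$. Theorem 1 of [16] assumes a finite dimensional, asymptotically normal parameter and regular cluster boundaries. It concludes that $\sqrt m$ times the estimate is close to an explicit constant, with limiting failure probability $o(q^{-1/2})$. To our knowledge this is the most general reliability theorem available.

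Two questions are left in [16]. The first is whether anything like a central limit theorem is necessary. Such a theorem can fail even for $k$-means, when the Hessian is singular [14], [13]. The second concerns universal kernels, which the tools of [16] do not reach.

This paper replaces the sufficient condition by a necessary and sufficient one (Thm. 1). In the setting of [16], it also lowers the failure probability to $e^{-cq}$. We verify our standing conditions for centroid-based clustering in Hilbert space, with no assumption on densities, boundaries or Hessians (Thm. 2). We then determine which case occurs for natural classes of densities (Thms. 3 and 4). Lastly, we find how fast $q$ must grow to exclude breakdown, and exhibit a density for which the choice between two and three clusters is essentially a coin toss (Thm. 5).

Several ingredients come from earlier work. Our linearization condition is a form of the expansion used by Pollard [11], and our modulus is the usual rate-determining quantity of M-estimation [18, Sec. 3.2]. Doubling plays an analogous role in Feller's theory of stochastic compactness [6]. Instability was related to the mass near cluster boundaries in [2], and linear bounds on that mass are a hypothesis in [8]. Definability of the $k$-means objective was used in [12] to study Lloyd's algorithm.

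The theorems are proved in the supplementary material after the references.

## 2 Problem Setting and Notation

Data are drawn i.i.d. from a distribution $\mathcal D$. Given $m$ points, an algorithm returns a parameter $\hat\theta$ in a separable Hilbert space. Each parameter assigns a label in $\{1,\dots,k\}$ to every point. Let $d(\theta,\theta')$ be the $\mathcal D$-mass of the points that $\theta$ and $\theta'$ label differently. When $\hat\theta$ has a limit, we place the origin there.

The estimator $\hat\eta_{m,q}$ is that of [16]. It uses $2q+1$ independent samples of size $m$ and clusters the first $2q$, which are arranged in pairs. For each pair it computes the fraction of the last sample on which the two clusterings disagree. It returns the average of these $q$ fractions.

**Definition.** The estimator is *reliable* if there are numbers $a_m\ge0$ such that, for every $\epsilon>0$,

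$$
P_q(\epsilon):=\limsup_{m\to\infty}\ \Pr\left(|\hat\eta_{m,q}-a_m|>\epsilon\,(a_m+m^{-1/2})\right)\longrightarrow0\quad\text{as }q\to\infty .
$$

The guarantee of [16] is of this form, with $a_m=\widehat{\mathrm{instab}}/\sqrt m$. The definition allows any other rate and requires no limit law.

We write $c,C$ for positive constants that do not depend on $m$ or $q$ and may change between uses. The notation $u\asymp v$ means $cv\le u\le Cv$. Algorithms are assumed measurable.

## 3 A Necessary and Sufficient Condition for Reliability

We describe the algorithm as an approximate minimizer of a population objective $W$ perturbed by linear noise. The objective may be arbitrarily flat.

**Conditions.** *There are a bounded set $\Theta\ni0$, a function $W:\Theta\to[0,\infty)$ with $W(0)=0$, and a centered Gaussian vector $Z$ with the following properties. Write $\sigma(\theta)^2=\mathbb E\langle Z,\theta\rangle^2$.*

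1. ***Consistency.*** *$\hat\theta\to0$ in probability, $\Pr(\hat\theta\in\Theta)\to1$, and $\inf_{\|\theta\|\ge\delta}W(\theta)>0$ for every $\delta>0$.*

2. ***Linearization.*** *There are statistics $Z_m$ converging in distribution to $Z$ such that $F(\theta)=W(\theta)-\langle Z_m,\theta\rangle/\sqrt m$ satisfies the following. For every sequence $\delta_m\to0$ there are nonnegative $\varepsilon_m\to0$ in probability with*
$$
F(\hat\theta)\le F(\theta)+\varepsilon_m\,\frac{\|\hat\theta\|+\|\theta\|}{\sqrt m}\qquad\text{for all }\theta\in\Theta\text{ with }\|\theta\|\le\delta_m .
$$

3. ***Regularity.*** *For all $\theta,\theta'\in\Theta$:*

   (a) *Small moves relabel little mass: $d(\theta,0)\le C\|\theta\|$.*

   (b) *Flat directions relabel mass: $\|\theta-\theta'\|\le C\big(d(\theta,\theta')+\sqrt{W(\theta)}+\sqrt{W(\theta')}\big)$.*

   (c) *Flat directions carry noise: $\|\theta\|\le C\big(\sigma(\theta)+\sqrt{W(\theta)}\big)$.*

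Typically $Z_m$ is a normalized sum of i.i.d. gradients, so its normality is automatic and does not imply normality of $\hat\theta$. The central limit condition of [16] is the case of a quadratic $W$.

**Proposition 1.** *If $\sqrt m\,\hat\theta$ converges in distribution to a centered Gaussian vector and 3(a) holds near $0$, then all the conditions hold with $W(\theta)=\|\theta\|^2/2$.*

Indeed, let $\Theta$ be a small ball and $Z_m=\sqrt m\,\hat\theta$. Then $\hat\theta$ minimizes $F$ exactly, and 3(b) and 3(c) are trivial. Condition 3(a) follows from the regularity assumed in [16]: a point changes label only if its two largest association values differ by $O(\|\theta\|)$, and such points have mass $O(\|\theta\|)$.

Define the *flatness modulus*

$$
R(s)=s+\sup\{\|\theta\|:\ \theta\in\Theta,\ W(\theta)\le s\|\theta\|\},\qquad s>0 .
$$

It measures how far a linear perturbation of size $s$ can move the optimum. It is nondecreasing and tends to $0$ with $s$. We call $R$ *doubling* if

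$$
\limsup_{s\to0}R(2s)/R(s)<\infty .
$$

Since $\Theta$ is bounded, this is equivalent to the existence of $\beta\ge2$ with

$$
R(\lambda s)\le C\lambda^\beta R(s)\qquad\text{for all }\lambda\ge1,\ s>0. \tag{1}
$$

**Theorem 1.** *Under the conditions above, the estimator is reliable if and only if $R$ is doubling. More precisely:*

*(i) If $R$ is doubling, there are numbers $a_m$ with $a_m+m^{-1/2}\asymp R(m^{-1/2})$, and $\gamma>0$, such that for every $\epsilon>0$,*
$$
P_q(\epsilon)\le C_\epsilon\exp(-c_\epsilon q^{\gamma}).
$$
*If (1) holds with $\beta=2$, one can take $\gamma=1$.*

*(ii) If $R$ is not doubling, then for every $q\ge1$ there are $m_j\to\infty$ and $\rho_j$ with $\rho_j\sqrt{m_j}\to\infty$ such that, for every $A>1$,*
$$
\liminf_j\Pr\big(\hat\eta_{m_j,q}<\rho_j/A\big)\ge\frac12,\qquad
\liminf_j\Pr\big(\hat\eta_{m_j,q}>A\rho_j\big)\ge\frac12-\frac1{8q}.
$$

The theorem has three immediate consequences.

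- In the setting of [16], $s\le R(s)\le3s$, so $\gamma=1$. Since both theorems apply, $\sqrt m\,a_m\to\widehat{\mathrm{instab}}$. The conclusion of [16] thus holds with $Ce^{-cq}$ in place of $o(q^{-1/2})$.
- Slow convergence of $\hat\theta$ does no harm to reliability. Breakdown comes from scales at which slightly more noise reaches a far more distant solution.
- There is no intermediate behavior. Either $P_q(1/2)$ decays faster than every power of $q$, or it is at least $3/8$ for every $q$ and every choice of $a_m$.

## 4 When Does Each Case Occur?

### 4.1 Bregman and Kernel Clustering

Let $\mathcal D$ be supported in a compact convex subset $K$ of a separable Hilbert space, with at least $k\ge2$ points in its support. Let $\Upsilon$ be strongly convex, with Lipschitz gradient, on an open convex set $U\supset K$. Its Bregman divergence [1] is

$$
B(x,y)=\Upsilon(x)-\Upsilon(y)-\langle x-y,\nabla\Upsilon(y)\rangle .
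$$

The *cost* of centers $\mu\in K^k$ is $\mathbb E\min_jB(x,\mu_j)$. Throughout this section, the algorithm returns a global minimizer of the empirical cost.

This covers $k$-means, and every divergence on $\mathbb R^n$ whose generator has a continuous positive definite Hessian near $K$. It also covers kernel $k$-means with any continuous kernel on a compact metric space, by taking $K$ to be the closed convex hull of the feature vectors.

Suppose the optimum $\mu$ is unique up to order. We then list the returned centers in the order closest to $\mu$, which on the line is left to right. We parameterize centers $\mu'$ by $\theta_j=\nabla\Upsilon(\mu_j')-\nabla\Upsilon(\mu_j)$. Let $\Theta$ be a small closed ball about $0$, and let $W$ be the cost in excess of the optimum.

**Theorem 2.** *If the optimum is unique, then Conditions 1–3 hold. Hence the estimator is reliable if and only if $R$ is doubling.*

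*Suppose in addition that $W(\theta)=\frac12\langle\theta,Q\theta\rangle+o(\|\theta\|^2)$, with $Q$ bounded, self-adjoint and $Q\succeq cI$. Then $R(s)\asymp s$, and $\sqrt m\,\hat\theta$ converges in distribution to $Q^{-1}Z$.*

For global minimizers, the second part extends the kernel central limit theorem of [16] to universal kernels.

### 4.2 Analytic and Smooth Densities

A function is *globally subanalytic* if it is definable in the real field expanded by analytic functions restricted to compact boxes [5]. Examples include piecewise polynomial densities on finitely many polytopes, and Gaussian mixtures truncated to a box.

**Theorem 3.** *Let $K\subset\mathbb R^n$, let $\Upsilon$ be real analytic, and let $\mathcal D$ have a globally subanalytic density. Then for every $k$ the estimator is reliable, with $P_q(\epsilon)\le C_\epsilon e^{-c_\epsilon q}$. This also holds if the optimum is not unique, under any rule for ordering the centers.*

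The next result shows that the central limit condition is not necessary, and that smoothness cannot replace subanalyticity.

**Theorem 4.** *Each of the following occurs for $2$-means on some compactly supported $C^\infty$ density on $\mathbb R$ with a unique optimum:*

*(i) the estimator is reliable with $a_m\asymp m^{-1/6}$;*

*(ii) the estimator is reliable with $a_m\asymp1/\log m$;*

*(iii) the estimator breaks down as in Thm. 1(ii).*

In cases (i) and (ii), Condition 3(a) shows that $\sqrt m\,\hat\theta$ is not even tight.

### 4.3 A Growing Number of Repetitions

One may try to avoid breakdown by letting $q$ grow with $m$. The threshold is exactly $\sqrt m$.

**Theorem 5.** *(i) If $\liminf q_m/\sqrt m>0$, then for every distribution with a unique optimum, and with $a_m=\mathbb E\hat\eta_{m,1}$,*
$$
\frac{\hat\eta_{m,q_m}-a_m}{a_m+m^{-1/2}}\to0\quad\text{in probability.}
$$

*(ii) Take countably many sequences $(q_m)$, each with $\liminf q_m/\sqrt m=0$. There is a density on $[0,12]$, with unique $2$-means and $3$-means optima, such that each sequence has sample sizes $m=m_j\to\infty$ along which the $2$-means estimator satisfies*
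$$
\Pr(\hat\eta_{m,q_m}=0)\ge\frac12-o(1),\qquad
\Pr\big(\sqrt m\,\hat\eta_{m,q_m}>j\big)\ge\frac12-\frac1{8q_m}-o(1).
$$
*If the sequence is a constant $q$, then along these sizes the smaller of the two estimates belongs to $k=2$ with probability at least $\frac12-o(1)$, and to $k=3$ with probability at least $\frac12-\frac1{8q}-o(1)$.*

In particular, a single density defeats every fixed $q$.

## 5 Conclusions and Future Work

Reliability in the large sample regime is governed by a doubling property of the population objective, and asymptotic normality is one special way of obtaining it. For centroid-based clustering the breakdown contemplated in [16] can occur, even for smooth densities, but never for subanalytic ones.

Some questions remain. Outside the setting of [16], we determined the order of $a_m+m^{-1/2}$ but gave no closed form for $a_m$. Local optimizers and maximum likelihood clustering are covered when they are asymptotically normal, through Proposition 1. We have not verified the conditions for their degenerate versions, such as mixtures with too many components.

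---

# Supplementary Material

Throughout, $t=m^{-1/2}$, primes on random objects denote independent copies, and $D=d(\hat\theta,\hat\theta')$.

## A Proof of Theorem 1

### A.1 Preliminaries

We use three standard facts about a centered Gaussian vector [4]: its norm has a sub-Gaussian tail, balls about $0$ have positive probability, and its law is log-concave.

Take $\delta_m=R(\sqrt t)$ in Condition 2. By Skorokhod's representation, after enlarging the probability space, $Z_m$ is within $o_P(1)$ of a vector with exactly the law of $Z$. Substituting this vector in $F$ adds only $o_P(1)$ to $\varepsilon_m$. So for each run we may write $F(\theta)=W(\theta)-t\langle Z,\theta\rangle$, with different runs independent. We work on the event that all runs lie in $\Theta$.

Condition 2 with $\theta=0$ gives

$$
0\le W(\hat\theta)\le t\langle Z,\hat\theta\rangle+\varepsilon_mt\|\hat\theta\|,
\qquad\text{hence}\qquad
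\|\hat\theta\|\le R\big(t(\|Z\|+\varepsilon_m)\big). \tag{2}
$$

Together with 3(b), this yields

$$
\|\hat\theta-\hat\theta'\|\le CD+O_P(1)\sqrt{t(\|\hat\theta\|+\|\hat\theta'\|)}. \tag{3}
$$

Given the clusterings, the disagreement fraction of pair $i$ has mean $D_i$ and variance at most $D_i/m$. Conditions 1 and 3(a) give $\mathbb ED\to0$. Therefore, uniformly in $q$,

$$
\Big\|\hat\eta_{m,q}-\frac1q\sum_{i=1}^qD_i\Big\|_{L^2}\le t\sqrt{\mathbb ED}=o(t). \tag{4}
$$

**Lemma 1.** *Let $s\to0$ along a sequence with $R(s)/s\to\infty$. Eventually there is $\theta^*\in\Theta$ with*
$$
W(\theta^*)\le s\|\theta^*\|,\qquad R(s)/2\le\|\theta^*\|\le R(s),\qquad\sigma(\theta^*)\ge c\|\theta^*\| .
$$

*Proof.* The first two properties come from the definition of $R$. They imply $\sqrt{W(\theta^*)}=o(\|\theta^*\|)$, so 3(c) gives the third. ∎

### A.2 The doubling case

Put $r=R(t)$. By (1), (2) and 3(a), with probability tending to one,

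$$
D/r\le V:=C(1+\|Z\|+\|Z'\|)^\beta .
$$

Let $Y=\min(D/r,V)$ and $a_m=r\,\mathbb EY$. Then $\Pr(Y>y)\le C\exp(-cy^{2/\beta})$ for all $m$ and $y>0$. In particular, $a_m+t\le Cr$.

*Claim: $a_m+t\ge cr$.* Otherwise $(a_m+t)/r\to0$ along a subsequence, and Lemma 1 applies with $s=t$. Thus $\Pr(\langle Z,\theta^*\rangle\ge5\|\theta^*\|)\ge3\pi_0$ for a constant $\pi_0>0$. Choose $M$ with $\Pr(\|Z\|>M)\le\pi_0$. By (1), choose $\delta\in(0,1]$ with $R((M+2)t)\le r/\delta$ for all $m$.

By symmetry, $z\mapsto\Pr(\|z+Z'\|\le\delta)$ is positive on the support of $Z$. It therefore exceeds some $\pi_1>0$ outside a set of probability at most $\pi_0$. Hence the event

$$
\langle Z,\theta^*\rangle\ge5\|\theta^*\|,\qquad\|Z\|\le M,\qquad\|Z+Z'\|\le\delta
$$

has probability at least $\pi_0\pi_1$. On this event, (2) gives $\|\hat\theta\|,\|\hat\theta'\|\le r/\delta$ whenever $\varepsilon_m,\varepsilon_m'\le1$. Condition 2 at $\theta^*$ gives

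$$
\langle Z,\hat\theta\rangle\ge-F(\hat\theta)/t\ge-F(\theta^*)/t-o_P(r)\ge2r-o_P(r).
$$

Applying (2) to the second run gives

$$
\langle Z,\hat\theta'\rangle\le\delta\|\hat\theta'\|-\langle Z',\hat\theta'\rangle\le r+o_P(r).
$$

So $M\|\hat\theta-\hat\theta'\|\ge r-o_P(r)$. Since $t=o(r)$, (3) yields $D\ge cr-o_P(r)$ on the event. Thus $\liminf\mathbb EY>0$, a contradiction. This proves the claim.

By the claim and (4), it remains to bound the probability that an average of $q$ independent copies of $Y$ deviates from its mean by more than $c\epsilon$.

If $\beta=2$, then $Y$ is sub-exponential uniformly in $m$, and Bernstein's inequality gives $2e^{-c_\epsilon q}$. For general $\beta$, truncate at $q^{1/3}$. This changes the mean by $o(1)$ as $q\to\infty$, uniformly in $m$. It changes some summand with probability at most $Cq\exp(-cq^{2/(3\beta)})$. Hoeffding's inequality bounds the deviation probability of the truncated average by $2\exp(-c_\epsilon q^{1/3})$. This proves (i), with $\gamma=1/(2\beta)$.

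### A.3 The non-doubling case

Choose $s=s_j\to0$ with $R(2s)/R(s)\to\infty$. If $\|\theta\|>R(s)$, then $W(\theta)>s\|\theta\|$. For $\rho\in[2R(s),R(2s)/2]$, define

$$
N_\rho(z)=\sup_{\theta\in\Theta,\ \|\theta\|\ge\rho}\frac{s\,\langle z,\theta\rangle_+}{W(\theta)} .
$$

This function is convex and $1$-Lipschitz in $z$, vanishes at $0$, and is nonincreasing in $\rho$. Lemma 1 at $2s$ provides a unit vector $e$, depending on $j$, with $\sigma(e)\ge c$ and

$$
N_\rho(z)\ge\langle z,e\rangle_+/2 . \tag{5}
$$

**Choosing the scale.** Divide the range of $\rho$ into $n_j\to\infty$ consecutive intervals with a common endpoint ratio tending to infinity. Since $0\le\mathbb EN_\rho(Z)\le\mathbb E\|Z\|$, one interval $[\rho^-,\rho^+]$ satisfies

$$
\mathbb E\big[N_{\rho^-}(Z)-N_{\rho^+}(Z)\big]\le\mathbb E\|Z\|/n_j .
$$

Put $\rho_j=\sqrt{\rho^-\rho^+}$. By separability and the Lipschitz bound, we may pass to a subsequence on which $N_{\rho^-}$ converges pointwise to a convex function $N$, with $0\le N(z)\le\|z\|$. Then $N_{\rho^\pm}(Z)-N(Z)\to0$ in probability.

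**Choosing the sample size.** By log-concavity, $a\mapsto\log\Pr(N(Z)\le a)$ is concave. It is finite on $(0,\infty)$, and hence continuous there. Also $\Pr(N(Z)>0)\ge1/2$ by (5). So there is $\lambda>0$ with

$$
\Pr(N(Z)>\lambda)=p:=1-2^{-1/(2q)},\qquad\Pr(N(Z)=\lambda)=0 .
$$

Set $m_j=\lceil(\lambda/s)^2\rceil$. Then $s/t\to\lambda$ and $\rho_j/t\to\infty$. Call a run *low* if $N(Z)<\lambda$ and *high* if $N(Z)>\lambda$.

**Low runs.** If $\|\hat\theta\|\ge\rho^-$, dividing (2) by $W(\hat\theta)$ gives $1\le(t/s)(N_{\rho^-}(Z)+\varepsilon_m)$. The probability that this holds and the run is low tends to zero. So on low runs $\|\hat\theta\|/\rho_j\to0$ in probability.

**High runs.** Fix $\delta,M>0$, and suppose $N(Z)>(1+2\delta)\lambda$ and $\|Z\|\le M$. Outside an event of vanishing probability, some $\theta$ with $\|\theta\|\ge\rho^+$ satisfies $t\langle Z,\theta\rangle\ge(1+\delta)W(\theta)$. This $\theta$ has $\|\theta\|\le R(Mt)\le\delta_m$ for large $j$, and $F(\theta)\le-\delta s\|\theta\|$. Since $F(\hat\theta)\ge-Mt\|\hat\theta\|$, Condition 2 gives

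$$
(M+\varepsilon_m)\|\hat\theta\|\ge(\delta s/t-\varepsilon_m)\|\theta\| .
$$

As $\delta$ and $M$ are arbitrary, on high runs $\|\hat\theta\|/\rho_j\to\infty$ in probability.

**Conclusion.** A pair of low runs has $D/\rho_j\to0$ by 3(a). A pair with exactly one high run has $D/\rho_j\to\infty$ by (3). All $2q$ runs are low with probability $(1-p)^{2q}=1/2$. Some pair has exactly one high run with probability at least $1/2-qp^2$. Since $p\le(\log2)/(2q)$, we have $qp^2\le1/(8q)$. With (4), this proves (ii).

Finally, $|\hat\eta_{m,q}-a_m|\le(a_m+t)/2$ confines $\hat\eta_{m,q}+t$ to an interval with endpoint ratio $3$. For large $A$ and $j$, this excludes one of the two events in (ii). Hence $P_q(1/2)\ge3/8$, and the estimator is not reliable. ∎

## B Proof of Theorem 2

The three-point identity reads

$$
B(x,y')=B(x,y)+B(y,y')-\langle\nabla\Upsilon(y')-\nabla\Upsilon(y),\,x-y\rangle . \tag{6}
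$$

Averaging it shows that the mean of a cell is its unique best center. So a minimizer over $K^k$ is optimal among all centers in $U^k$ and all assignments of points to them.

Let $i(x)$ be the label under $\mu$, with ties broken by index, and let $V_j$ be the cells. Each has mass $p_j>0$, since otherwise its center could be moved to an unoccupied support point, lowering the cost. Thus the $\mu_j$ are distinct and are the means of their cells.

The map $\nabla\Upsilon$ is Lipschitz and strongly monotone, hence bi-Lipschitz and open. So the centers $\mu_j(\theta)$ are defined on a small ball $\Theta$. Put $\ell_\theta(x)=\min_jB(x,\mu_j(\theta))$ and

$$
b_j=B(\mu_j,\mu_j(\theta))\asymp\|\theta_j\|^2,\qquad u_j(x)=\langle\theta_j,x-\mu_j\rangle-b_j,
$$
$$
g_j(x)=B(x,\mu_j)-B(x,\mu_{i(x)}),\qquad\Gamma_\theta=\max_j\,(u_j-u_{i(x)}-g_j)\ge0 .
$$

By (6),

$$
\ell_\theta-\ell_0=-u_{i(x)}-\Gamma_\theta,\qquad W(\theta)=\sum_jp_jb_j-\mathbb E\Gamma_\theta\ge0. \tag{7}
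$$

For $j\ne i$ let $v_{ij}=\nabla\Upsilon(\mu_i)-\nabla\Upsilon(\mu_j)$. For $x\in V_i$, (6) also gives

$$
\langle v_{ij},x-\mu_j\rangle=g_j(x)+B(\mu_j,\mu_i),\qquad
\langle v_{ij},x-\mu_i\rangle=g_j(x)-B(\mu_i,\mu_j). \tag{8}
$$

Let $\mathbb G_mf=m^{-1/2}\sum_{a=1}^m(f(x_a)-\mathbb Ef)$, and let $Z_m$ have blocks $\mathbb G_m[(x-\mu_j)\mathbf 1_{V_j}]$. By the central limit theorem in Hilbert space, $Z_m$ converges to a Gaussian $Z$ with $\sigma(\theta)^2=\mathbb E\langle\theta_{i(x)},x-\mu_{i(x)}\rangle^2$.

**Step 1: Condition 3(a).** We quantify the classical fact that optimal boundaries carry no mass [7]. Take $\theta_j=sv_{ij}$ with $s>0$ small, and all other blocks zero. By (8), $u_j\ge2cs$ on $V_i$. So $\Gamma_\theta\ge cs$ on $V_i\cap\{g_j\le cs\}$, while (7) gives $\mathbb E\Gamma_\theta\le Cs^2$. With $g=\min_{j\ne i(x)}g_j$, we obtain

$$
\mathcal D(g\le s)\le Cs\qquad\text{for all }s>0. \tag{9}
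$$

A point changes label, or has $\Gamma_\theta\ne0$, only if $g\le C\|\theta\|$. This proves 3(a).

**Step 2: Conditions 3(b) and 1.** By Step 1, if $\Theta$ is small, all cells of all $\theta\in\Theta$ have mass bounded below. Their means $\bar\mu(\theta)\in K^k$ then satisfy $\|\bar\mu(\theta)-\bar\mu(\theta')\|\le Cd(\theta,\theta')$. Moving each center to the mean of its cell and using (6),

$$
W(\theta)\ge\big[\text{excess cost of }\bar\mu(\theta)\big]+c\|\mu(\theta)-\bar\mu(\theta)\|^2. \tag{10}
$$

The triangle inequality now gives 3(b).

Suppose $W(\theta)\to0$ along a sequence. By (10) and compactness of $K^k$, all limit points of $\bar\mu(\theta)$ are permutations of $\mu$. They are close to $\mu$ because $\Theta$ is small, so they equal $\mu$. Then (10) gives $\theta\to0$, which is the separation required in Condition 1.

The loss is bounded and Lipschitz in the centers. A finite net of $K^k$ and Hoeffding's inequality give, for every $\delta>0$ and uniformly over distributions on $K$,

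$$
\Pr\Big(\sup_{K^k}|\text{empirical cost}-\text{cost}|>\delta\Big)\le C_\delta e^{-c_\delta m}. \tag{11}
$$

Uniqueness and compactness then imply $\hat\theta\to0$ in probability.

**Step 3: Condition 3(c).** Suppose it fails on every ball. Then there is a sequence $\theta\to0$ with $r=\|\theta\|>0$, $\sigma(\theta)=o(r)$ and $W(\theta)=o(r^2)$.

Pass to a subsequence on which $\theta/r$ converges weakly. The affine functions $\langle\theta_j/r,x-\mu_j\rangle$ then converge uniformly on the compact set $K$. Since $\sigma(\theta)=o(r)$, the $j$-th limit vanishes almost everywhere on $V_j$. Hence $\operatorname{ess\,sup}|u_{i(x)}(x)|=o(r)$.

Let $T_j=\{x\notin V_j:u_j>g_j\}$ and

$$
w_j=p_jb_j-\mathbb E\big[(u_j-g_j)\mathbf 1_{T_j}\big].
$$

This is the change in cost when only center $j$ is moved and $T_j$ is reassigned to it. So $w_j\ge0$. Moreover,

$$
\Gamma_\theta\le\sum_j(u_j-g_j)\mathbf 1_{T_j}+|u_{i(x)}|\,\mathbf 1\{g\le Cr\}.
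$$

By (7) and (9), $\sum_jw_j\le W(\theta)+o(r^2)$. Thus every $w_j$ is $o(r^2)$.

Choose $j$ with $\|\theta_j\|\ge r/\sqrt k$. Since $p_jb_j\ge cr^2$ and $u_j\le Cr$, we get $\mathcal D(T_j)\ge cr$. So $\mathcal D(T_j\cap V_i)\ge cr$ for some $i\ne j$.

In the configuration defining $w_j$, also give center $i$ the parameter $sv_{ij}$, keeping the assignment fixed. Since $\mu_i$ is the mean of $V_i$, the additional change in cost is at most

$$
Cs^2+s\,\mathbb E\big[\langle v_{ij},x-\mu_i\rangle\mathbf 1_{T_j\cap V_i}\big]\le Cs^2-csr .
$$

Here we used (8) and the bound $g_j\le Cr$ on $T_j$. Take $s$ to be a small multiple of $r$. The total change is then at most $o(r^2)-cr^2<0$, contradicting optimality.

**Step 4: Condition 2.** By (7), the empirical cost of $\theta$ minus that of $0$ equals

$$
F(\theta)+t\,\mathbb G_m(b_{i(x)}-\Gamma_\theta).
$$

Maurer's inequality [9] states that for $L$-Lipschitz functions $\psi_a:\mathbb R^k\to\mathbb R$, a class of $\mathbb R^k$-valued functions $f$, and independent uniform signs $\xi_a,\xi_{aj}$,

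$$
\mathbb E\sup_f\sum_a\xi_a\psi_a(f(x_a))\le\sqrt2L\;\mathbb E\sup_f\sum_{a,j}\xi_{aj}f_j(x_a).
$$

For $\|\theta\|\le r$, only the $n_r$ sample points with $g\le Cr$ can have $\Gamma_\theta\ne0$. At each of them, $\Gamma_\theta$ is a $2$-Lipschitz function of $(u_1,\dots,u_k)$. Applied to these points, the right side above is at most $Cr\sqrt{n_r}$, by Cauchy–Schwarz. Also $\mathbb En_r\le Cmr$ by (9). Symmetrization, together with $\Gamma_0=0$, therefore gives

$$
\mathbb E\sup_{\|\theta\|\le r}|\mathbb G_m\Gamma_\theta|\le Cr^{3/2}.
$$

The corresponding bound for $b_{i(x)}$ is $Cr^2$. Summing over dyadic shells,

$$
\mathbb E\sup_{0<\|\theta\|\le\delta}\frac{|\mathbb G_m(b_{i(x)}-\Gamma_\theta)|}{\|\theta\|}\le C\sqrt\delta. \tag{12}
$$

Let $\varepsilon_m$ be this supremum at $\delta=\max(\delta_m,\|\hat\theta\|)$. It tends to zero in probability, and empirical optimality of $\hat\theta$ gives Condition 2.

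**Step 5: The quadratic case.** Here $W\ge c\|\theta\|^2$ near $0$. So $R(s)\asymp s$, and $\hat\theta=O_P(t)$ by (2). Apply Condition 2 at $\theta=tQ^{-1}Z_m$ and complete the square. This gives $\langle\hat\theta-\theta,Q(\hat\theta-\theta)\rangle=o_P(t^2)$, so $\sqrt m\,\hat\theta=Q^{-1}Z_m+o_P(1)$. ∎

Step 1 and the bounds (11) and (12) do not use uniqueness of the optimum.

## C Proof of Theorem 3

Write $\hat\mu$ for the returned centers, and $\ell_\mu$ for the loss of centers $\mu$.

**Lemma 2.** *Let $\mathcal D$ have a density on $\mathbb R^n$, and let $\mu,\nu$ be optima that are not permutations of each other. For any $\delta_m\to0$, the probability that $\hat\mu$ is within $\delta_m$ of a permutation of $\mu$ is at most $1/2+o(1)$.*

*Proof.* The function $\ell_\mu-\ell_\nu$ has mean zero. Suppose it vanishes almost everywhere. Each cell $i$ of $\mu$ meets some cell $j$ of $\nu$ in a set of positive mass. The affine function $B(x,\mu_i)-B(x,\nu_j)$ then vanishes on a set of positive Lebesgue measure, which forces $\mu_i=\nu_j$. This contradicts the hypothesis, so $\ell_\mu-\ell_\nu$ has positive variance.

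Empirical optimality of $\hat\mu$ and optimality of $\nu$ give $\mathbb G_m(\ell_{\hat\mu}-\ell_\nu)\le0$. On the event in question, (12) turns this into $\mathbb G_m(\ell_\mu-\ell_\nu)\le o_P(1)$. The central limit theorem completes the proof. ∎

**Several optima.** We claim that $\liminf\mathbb ED>0$. Otherwise, pass to a subsequence on which $\mathbb ED\to0$ and $\hat\mu$ converges in law to some $T$. By (11), $T$ is almost surely optimal.

The disagreement minimized over relabelings is at most $D$. By Step 1 of Section B, it is continuous at pairs of optima. Two independent copies of $T$ therefore have the same cells up to labels and null sets, and hence the same centers. So $T$ is constant up to order, contradicting Lemma 2.

Now take $a_m=\mathbb ED$. Since $0\le D\le1$, the result follows from Hoeffding's inequality and the inequality in (4).

**A unique optimum.** The density times $\ell_\theta-\ell_0$ is globally subanalytic in $(x,\theta)$. By [5, Thm. 1.3], which extends work of Comte, Lion and Rolin, an everywhere convergent parametric integral of such a function is a finite sum of products of globally subanalytic functions and their logarithms.

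Thus $W$, and with it $R$, is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. A definable function of one variable is monotone on some interval $(0,s_0)$ [17]. So $R(2s)/R(s)$ has a limit $\kappa\in[1,\infty]$ as $s\to0$.

If $\kappa>2$, then $R(2^{-j})=o(2^{-j})$, contradicting $R(s)\ge s$. Hence $\kappa\le2$, and (1) holds with $\beta=2$. Theorems 1 and 2 now apply. ∎

## D Proof of Theorem 4

Consider an even density with $\mathbb E|x|=1$, and put $h(z)=\mathbb E|x-z|$. The centers $z\pm a$, with $a\ge0$, have cost $\mathbb E(|x-z|-a)^2$. Their cost in excess of the centers $\pm1$ is

$$
W=1+z^2-h(z)^2+(a-h(z))^2. \tag{13}
$$

**A flat base density.** The rescaled Student density $p_*(x)=\frac12(1+x^2)^{-3/2}$ has $h(z)=\sqrt{1+z^2}$; see [10] for related characterizations. Multiply $p_*$ by an even smooth cutoff that equals $1$ on $[-1,1]$, lies in $(0,1)$ for $1<|x|<2$, and vanishes beyond. On each side, restore the removed mass as a narrow symmetric smooth bump with the same mean.

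Call the result $p_0$, with associated function $h_0$. For $|z|\le1$ we still have $h_0(z)=\sqrt{1+z^2}$. For $|z|>1$, the strict Jensen inequality gives $h_0(z)<\sqrt{1+z^2}$ if the bumps are narrow enough.

**Prescribing the modulus.** Let $f$ be nondecreasing, with $f(0)=0$ and $f>0$ on $(0,\infty)$, and suppose $|z|f(|z|)$ is smooth. Let $\psi\ge0$ be smooth, even, supported in $[-3/2,3/2]$, and equal to $|z|f(|z|)$ on $[-1,1]$. For small $\kappa>0$, the function $p_0-\kappa\psi''/2$ is a compactly supported smooth density, with $h=h_0-\kappa\psi$.

By (13), its unique optimum is $\pm1$. Put $y=|a-h(z)|$. Near the optimum,

$$
W\asymp|z|f(|z|)+y^2,\qquad\|\theta\|\asymp|z|+y .
$$

Let $f^{\leftarrow}(s)=\sup\{z\in[0,1]:f(z)\le s\}$. For small $s$,

$$
cf^{\leftarrow}(cs)\le R(s)\le C\big(s+f^{\leftarrow}(Cs)\big). \tag{14}
$$

For the lower bound, take $y=0$. For the upper bound, suppose $W\le s\|\theta\|$. If $y\ge|z|$, then $y\le Cs$. Otherwise $f(|z|)\le Cs$.

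**The three cases.** The choice $f(z)=z^3$ gives $R(s)\asymp s^{1/3}$ for small $s$. The choice $f(z)=e^{-1/z}$ gives $R(s)\asymp1/\log(1/s)$. Both moduli are doubling, which proves (i) and (ii).

For (iii), let $z_j=2^{-j^2}$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put

$$
f(z)=\sum_{j\ge1}z_j^{\,j}\chi(z/z_j).
$$

Every differentiated series converges uniformly, so $f$ is smooth and all its derivatives vanish at $0$. On $[2z_j,z_{j-1}]$ it equals $\tau_j=\sum_{l\ge j}z_l^{\,l}\le2z_j$. With the constants of (14),

$$
R(\tau_j/c)\ge cz_{j-1},\qquad R\big(\tau_j/(2C)\big)=O(z_j).
$$

The two arguments have a fixed ratio, while $z_{j-1}/z_j\to\infty$. So $R$ is not doubling. ∎

## E Proof of Theorem 5

**Part (i).** Here $a_m=\mathbb ED$. By (11) and 3(a), for every $\delta>0$ we have $\mathbb ED^2\le\delta a_m+C_\delta e^{-c_\delta m}$. Since $1/q_m\le Ct$, the variance of $q_m^{-1}\sum_iD_i$ is $o((a_m+t)^2)$. Now apply (4).

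**Part (ii).** Call a density on $[0,12]$ *gapped* if its $2$-means optimum is unique and its boundary, the midpoint of the centers, lies outside the support.

**Lemma 3.** *Let $P$ be gapped with boundary $b$, let $\zeta,A>0$, and suppose $\liminf q_m/\sqrt m=0$. There are $m\ge A$ and a gapped distribution $(1-w)P+w\nu$, with $w\le\zeta$ and $\nu$ supported within $\zeta$ of $b$, under which*
$$
\Pr(\hat\eta_{m,q_m}=0)\ge\frac12-\zeta,\qquad\Pr\big(\sqrt m\,\hat\eta_{m,q_m}>A\big)\ge\frac12-\frac1{8q_m}-\zeta .
$$

*Proof.* Let $J$ be a short closed interval centered at $b$, inside the gap of the support. For $y\in J$, let $\nu_y$ be uniform on the *bump* $[y-\omega,y+\omega]$. Put $P_y=(1-w)P+w\nu_y$.

For small $w$, every optimal boundary of $P_y$ lies in the gap. When $\omega=0$ it differs from $y$, by (9). By compactness we can therefore fix $\omega,\delta>0$ such that, for all $y\in J$, every $\delta$-optimal solution has its boundary in the gap and off the bump.

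Such a solution keeps the two cells of $P$ and assigns the whole bump to the left or to the right. By (11), the algorithm does the same except with probability $Ce^{-cm}$, uniformly in $y$.

Let $\mu_1<\mu_2$ be the centers of $P$, and let $\alpha_i=(1-w)P(V_i)$. The cost of the left partition minus that of the right partition is

$$
w\left[\frac{\alpha_1}{\alpha_1+w}(y-\mu_1)^2-\frac{\alpha_2}{\alpha_2+w}(y-\mu_2)^2\right].
$$

This is strictly increasing on $J$. If $w$ was chosen small enough, it vanishes at an interior point $y^*$. For $y>y^*$, the distribution $P_y$ is gapped.

Let $\pi_m(y)$ be the probability under $P_y$ that the empirical boundary exceeds $y$. The empirical boundary is one of finitely many nonzero linear forms in the sample, so it has no atoms. Also $P_y$ is continuous in total variation. Hence $\pi_m$ is continuous.

By (11) and Lemma 2 applied to both optima, $\pi_m(y^*)\to1/2$. At the right endpoint of $J$, $\pi_m\le Ce^{-cm}$. Take $m$ large along a subsequence with $q_m=o(\sqrt m)$. Then some $y>y^*$ has

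$$
\pi_m(y)=1-2^{-1/(2q_m)} .
$$

With probability $1/2-o(1)$, all runs assign the bump to the right, and the estimate is zero. As in Section A.3, with probability at least $1/2-1/(8q_m)-o(1)$ some pair disagrees on the whole bump. With probability tending to one, the bump contains a fraction at least $w/2$ of the test sample. The estimate is then at least $w/(2q_m)$, which exceeds $A/\sqrt m$ for large $m$ in the subsequence. ∎

**The construction.** Let $P_0$ be uniform on $[0,1]\cup[10,12]$. Separating the two intervals costs $1/4$. Any pair of centers costing this little has a center within distance $1$ of each interval, so its boundary lies between them. Thus $P_0$ is gapped, with boundary $5.75$.

Apply Lemma 3 repeatedly, with $A=j$ at stage $j$, visiting each given sequence infinitely often. The events of stage $j$ involve finitely many sample points, and the optimum at that stage is unique. We can therefore choose the later values of $\zeta$ so small that all later stages together:

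- change the two probabilities of stage $j$ by at most $1/j$;
- leave every optimal pair of centers within $1/j$ of the optimum of stage $j$.

With summable $\zeta$, the densities converge in $L^1$. The limit has a unique $2$-means optimum and satisfies the two stated bounds. We can also arrange that it equals $(1-w)P_0+w\nu$, with $w$ arbitrarily small and $\nu$ supported in $[5.6,5.9]$.

**Comparison with $k=3$.** Under $P_0$, a cell that meets the support in length $l$ costs at least $l^3/36$, with equality only for an interval. So the unique $3$-means optimum consists of three unit intervals, with boundaries $5.5$ and $11$. The Hessian of the cost in the centers has eigenvalues $2/3,\,2/3,\,1/3$.

Near this optimum, $\nu$ contributes a quadratic function to the cost. For small $w$, the optimum therefore remains unique with a positive definite Hessian. The first boundary stays in a gap, and the second stays in a region of constant positive density.

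The vector $Z$ is nondegenerate, since every cell has positive variance. By Thm. 2 and (4), for fixed $q$, $\sqrt m$ times the $3$-means estimate converges in law to an average of $q$ absolute values of nondegenerate Gaussians. With probability tending to one, it lies in $(0,j)$ at $m=m_j$. Comparing this with the two events for $k=2$ proves the last assertion. ∎
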